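# The Order of Clinical Tests: an identification threshold for separating physiology from clinical judgment in a single dataset

Claude

*Autonomous unpublished manuscript*

Shahin and colleagues [1] showed that when a test is ordered on the strength of unrecorded clinical judgment, one dataset cannot reveal what the test would have shown in the patients who did not receive it. This paper shows that, with several tests, the effect of that judgment can be detected and removed by using the order in which the tests were performed.

Let a clinician with a hidden $k$-valued judgment choose adaptively among $n\ge 3$ tests, each with $r$ possible results. We put no restriction on the joint law of judgment and results or on how the clinician uses them. We require no routine test, no second site, and no conditional independence between tests. Among patients who receive at least one test, the joint law of all $n$ results and the ordering decisions is generically identified up to the threshold

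$$k^\star=\min\Big\{\frac{r\,n!}{r+n!},\ \frac{r(n-1)}{n}\Big\}.\tag{1}$$

Identification holds for $k\le k^\star-2n$ and fails for $k\ge k^\star+1$. For finely graded tests the exact condition is $k<n!$, and for $n\ge r$ it is $k<r$. Three tests with three levels each suffice for a yes-or-no suspicion.

The paper gives definitions (Section 1), related work (Section 2), an explicit recovery formula (Section 3), the threshold theorem (Section 4), a worked example (Section 5), and a discussion (Section 6).

## 1 Notation, assumptions, and definitions

Table 1 lists the variables, and $[r]=\{1,\dots,r\}$. All probabilities are conditional on at least one test being performed. They may also be conditional on variables recorded for everyone, such as the site $E$ and the outcome $Y$.

Table 1: Variables and their observational status.

| Symbol | Interpretation | Status |
|---|---|---|
| $X\in[r]^n$ | Analyte levels: what each test would return ($V^\circ$ in [1]) | $X_j$ observed only if test $j$ is performed |
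| $U\in[k]$ | Clinical judgment | Latent |
| $O$ | Work-up: the non-empty sequence of distinct tests performed | Observed, with its order |
| $S_j$ | Indicator that test $j$ occurs in $O$ | Observed |

The *record* consists of $O$ and the results of the tests in $O$. The *full law* is the joint law of $(X,O)$.

### 1.1 Notes on the assumptions

**Assumption 1 (stable analytes).** Test $j$ returns $X_j$ wherever it occurs in the work-up.

**Assumption 2 (finite judgment).** Given $U$, the earlier tests, and their results, the next decision (which test to order, or whether to stop) is independent of $X$.

The judgment may depend on every analyte, so a test can be omitted because of its own unobserved value. Variation in practice that is independent of the patient does not count toward $k$. Conditioning on $Y$ preserves Assumption 2 when decisions are independent of $(X,Y)$ given the same information, which requires that the work-up not affect $Y$.

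### 1.2 Model class

**Definition 1 (model class).** A model in $\mathcal M_k$ consists of any law of $(U,X)$ and any decision rule satisfying Assumption 2. Zero probabilities are allowed, so $\mathcal M_{k-1}\subset\mathcal M_k$. Two models are *observationally equivalent* if their records have the same law.

Write $\mu(x)=(P(U=u,X=x))_{u\in[k]}\in\mathbb R^k$. A *request* of length $j$ is a string
$$c=(o_1,v_1,\dots,o_{j-1},v_{j-1},o_j),$$
which lists $j-1$ tests with their results and then the next test ordered. Let $B_c$ be the event that the record begins with $c$. Let $w_c\in\mathbb R^k$ have as its $u$-th entry the product of the $j$ decision probabilities along $c$ when $U=u$. A point $x$ is *consistent* with $c$ if $x_{o_i}=v_i$ for all $i<j$. For such $x$,

$$P(X=x,\,B_c)=\langle\mu(x),w_c\rangle .\tag{2}$$

These numbers determine the full law, since stopping probabilities follow by subtraction.

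For a function $f$ on $[r]^n$, let $f[c](v)$ be the sum of $f(x)$ over the points consistent with $c$ that have $x_{o_j}=v$. Thus $\mu[c]$ is an $r\times k$ matrix. The vector $p_c=(P(B_c,X_{o_j}=v))_{v\in[r]}$ satisfies

$$p_c=\mu[c]\,w_c .\tag{3}$$

The family $(p_c)$ and the law of the record determine each other.

A request of length $n$ is *complete*. Its consistent points form a *line* $\ell(c)$, on which only the coordinate $o_n$, its *direction*, varies. Each line carries $m=(n-1)!$ complete requests, and $n!$ complete requests pass through each point.

A function is *flat* on a set if it equals $\langle\mu(\cdot),g\rangle$ there for some $g\in\mathbb R^k$. We write $\mathcal L$ for the space of functions that are flat on all of $[r]^n$.

"Almost every" refers to Lebesgue measure on the probability simplices that define a model, and "generic" means outside a proper algebraic set. Strictly positive rules correspond diffeomorphically to positive weights with $\sum_o w_{(o)}=\mathbf 1$ and $\sum_o w_{(c,v,o)}<w_c$. The weights of requests of length at least two therefore range over an open set. The properties we prove for generic values of these weights and of $\mu$ are unchanged by rescaling $\mu$, so they hold for almost every model.

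## 2 Review of related work

### 2.1 Selective measurement and nonignorable missingness

Test orders carry prognostic information of their own [2]. Shahin and colleagues [1] prove that the contributions of value and ordering are not identified when ordering intent is unrestricted. Their positive results rely on an exact summary of physiology, or on two conditionally independent tests at sites with different case mix.

The class $\mathcal M_1$ is the randomized monotone model of Robins and Gill [3], a sequential form of missingness at random; see also [4]. Other identified models for nonmonotone missingness include the permutation model [5, 6], no self-censoring [7], and self-censoring with completeness conditions [8]. Each restricts which variables may influence which indicators. The graphical characterization of Nabi, Bhattacharya, and Shpitser [9] excludes identification when a variable and its own indicator share an unrestricted hidden cause. Here every variable shares a hidden cause with every indicator.

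These analyses observe only the set of measured variables. The same is true of work on evaluating the acquisition of static features [10].

### 2.2 Latent classes and proxies

Letting missingness depend on a latent variable is known as latent ignorability [11]. Finite latent variables are usually identified through conditionally independent measurements or proxies [12–14]. A variable that shifts the weights of a mixture without changing its components reveals the span of those components [15]. We use that fact on each line, with the order of earlier tests as the shifter. One line does not determine $\mathcal L$, so the problem is to join the lines together.

### 2.3 Rigidity and matrix completion

For complete requests, Eq. (2) is a rank-$k$ matrix completion problem. We borrow four ideas from that subject:

- the use of stresses to prove global uniqueness [16–18];
- Whiteley's theorem on generic liftings [19];
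- the division of columns into $k$ groups [20];
- the principle that a redundant vertex can turn local uniqueness into global uniqueness [21].

These tools do not say at which rank our observation pattern ceases to determine the matrix.

### 2.4 The gap this paper addresses

To our knowledge, the order of measurement has not been used to identify a nonignorable missing-data model with an unrestricted law of the measured variables. We give (i) an observable restriction that detects hidden judgment, (ii) a recovery formula, and (iii) nearly matching upper and lower bounds on the amount of judgment that can be removed.

## 3 Recovery from a single dataset: statements and proofs

Two spaces can be computed from the law of the record:

$$L_\ell=\operatorname{span}\{p_c:\ \ell(c)=\ell\},\qquad \mathcal T=\{f:[r]^n\to\mathbb R:\ f|_\ell\in L_\ell\text{ for every line }\ell\}.$$

Call a rule *separating* if, on every line, the weights of the $m$ complete requests span $\mathbb R^k$. This is the analogue of instrument relevance: different judgments must favor different orders.

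**Theorem 1 (the order of tests detects and removes judgment).**

*(i) Every model in $\mathcal M_k$ has $\dim L_\ell\le k$ for all $\ell$.*

*(ii) Suppose the rule is separating and $f\mapsto f[c]$ is injective on $\mathcal T$. Then there is exactly one $f_c\in\mathcal T$ with $f_c[c]=p_c$, and $P(X=x,B_c)=f_c(x)$ for every $x$ consistent with $c$. If injectivity holds for the $n$ requests of length one, then*

$$P(X=x)=\sum_{o=1}^n f_{(o)}(x).\tag{4}$$

*If it holds for all requests, the full law is recovered. The construction does not use the value of $k$.*

*Proof.* By Eq. (3), $L_\ell\subseteq\mathcal L|_\ell$, which gives (i). A separating rule gives equality, so $\mathcal L\subseteq\mathcal T$. The function $\langle\mu(\cdot),w_c\rangle$ therefore lies in $\mathcal T$, and it solves $f[c]=p_c$. By injectivity it is the only solution. Eq. (2) gives the remaining claims. □

*Interpretation.* Take two groups of patients with the same tests and results, obtained in different orders. Without hidden judgment, their next test has the same distribution. With it, the groups are different mixtures of the same $k$ distributions, and comparing them reveals $\mathcal L$ along one line. Once $\mathcal L$ is known everywhere, the distribution of a single result locates any group within it.

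The injectivity condition is observable. To show that it holds generically, we need to know when flatness on lines forces flatness everywhere. The next lemma is a form of Whiteley's theorem [19]; we include a proof.

**Lemma 1 (dimension of a space of piecewise flat functions).** *Let $V$ be finite, let $\mu:V\to\mathbb R^k$ be generic, and fix a family of subsets of $V$, called faces, each with at least $k$ elements. Let $\mathcal Z$ be the space of functions flat on every face. For $z\in\mathcal Z$, let $g_F$ be its coefficient vector on the face $F$. Call $F$ and $F'$ equivalent if $g_F=g_{F'}$ for all $z\in\mathcal Z$, and let $V_1,\dots,V_p$ be the unions of the equivalence classes. Then*

$$\dim\mathcal Z=|V|-\sum_{a=1}^p(|V_a|-k).\tag{5}$$

*Every permutation of $V$ that preserves the family preserves the equivalence relation.*

*Proof.* Each $g_F$ is unique because $\mu(F)$ spans $\mathbb R^k$. Two faces are equivalent exactly when adding their union as a face leaves $\dim\mathcal Z$ unchanged. This is a rank condition, so it has the same answer for all generic $\mu$. The symmetry claim follows.

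The space $\mathcal Z$ is isomorphic to the solution space of
$$z(v)=\langle\mu(v),g_a\rangle\qquad(v\in V_a,\ 1\le a\le p).$$
This system has $|V|+kp$ unknowns and $\sum_a|V_a|$ equations, so it suffices to show that the equations are independent. A dependence is an array $(\omega_{va})$ with
$$\sum_a\omega_{va}=0\ \text{ for all }v,\qquad \sum_v\omega_{va}\mu(v)=0\ \text{ for all }a.$$

The system has constant rank near $\mu$, so each solution extends differentiably along any perturbation $\mu+s\dot\mu$. Differentiate the equations and sum them against $\omega$. This gives $\sum_{v,a}\omega_{va}\langle\dot\mu(v),g_a\rangle=0$. As $\dot\mu$ is arbitrary, $\sum_a\omega_{va}g_a=0$ for each $v$. Hence $(\omega_{va}\langle g_a,e\rangle)$ is again a dependence, for every solution and every $e\in\mathbb R^k$.

The multipliers $a\mapsto\langle g_a,e\rangle$ separate the indices $a$. Together with the constants, they generate an algebra that contains the indicator of each index. The restriction of $\omega$ to one index $a$ is therefore a dependence, and it vanishes because $\sum_a\omega_{va}=0$ for any dependence. Thus $\omega=0$. □

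For $2\le k\le r(n-1)/n$, put

$$q=r-k,\qquad t=\lceil kr/q\rceil,\qquad d=\lceil k/q\rceil=\lceil t/r\rceil .$$

Then $r\ge3$, $t\le(n-1)r$, and $dq\le r-1$. Fix a *base* direction $i$. A *layer* is a set $\{x:x_i=v\}$. A *sheet* consists of all lines of one direction $j\ne i$ in one layer.

**Lemma 2 (one direction and $t$ sheets suffice).** *Let $\mu$ be generic. Take all lines of direction $i$ together with $t$ distinct sheets, at most $d$ in any layer. Let $D$ be the set of directions of these sheets. A function that is flat on all these lines is flat on every subcube with free coordinates $\{i\}\cup D$.*

*Proof.* Apply Lemma 1 to one such subcube $V$, with the lines as faces. We must show that some class has union $V$. Suppose none does.

Give each sheet line weight $q$ and each base line weight $r-tq/r$. The total weight is $r^{|D|+1}=|V|$. Define the *surplus* of a class as the size of its union minus its weight. We show that every surplus is at least $k$. Eq. (5) then gives $\dim\mathcal Z\le0$, a contradiction.

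*Step 1 (shape of a class).* Permuting the values of a coordinate $j\in D$ preserves the family. If such a permutation fixes one line of a class, it fixes the class. Given a class, let $J\subseteq D$ be the set of coordinates all of whose permutations fix it.

If the class contains a line of direction $j$, then $j\in J$. The same holds if it contains lines with two different fixed values of $x_j$, because the stabilizers of two values generate the symmetric group when $r\ge3$. So the class lies in one subcube with free coordinates $\{i\}\cup J$, and its union has $r^{|J|}$ points in each layer that it meets.

*Step 2 (classes without a base line).* In each layer that it meets, the class has weight at most $\min\{|J|,d\}\,q\,r^{|J|-1}$. If $|J|=1$, that layer contributes surplus at least $r-q=k$. If $|J|\ge2$, it contributes at least $(r-dq)r^{|J|-1}\ge r$.

*Step 3 (classes with a base line).* The class has $r^{|J|}$ base lines and its union has $r^{|J|+1}$ points, so $J\ne D$. Let $t_J<t$ be the number of sheets with direction in $J$. The surplus is at least
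$$(t-t_J)\,q\,r^{|J|-1}.$$
For $J=\emptyset$ this is $tq/r\ge k$. For $|J|\ge2$ it is at least $r$. For $|J|=1$ it is at least $q$, which suffices if $q\ge k$. If $|J|=1$ and $q<k$, then $t_J\le r$, so it is at least $(t-r)q\ge(k-q)r\ge r$. □

**Proposition 1 (the recovery condition is generic).** *Let $2\le k\le r(n-1)/n$ and let $\mu$ be generic. Every function that is flat on all lines lies in $\mathcal L$. For every separating rule, $\mathcal T=\mathcal L$ and Theorem 1(ii) applies to all requests.*

*Proof.* Given directions $i\ne j$, take base $i$ and choose $t$ sheets by filling one direction after another, starting with $j$. Lemma 2 shows that intersecting lines of directions $i$ and $j$ have the same coefficient vector. Any two lines are joined by a chain of intersecting lines, so all coefficient vectors agree. For a separating rule, $\mathcal T$ is exactly the space of functions flat on all lines. Finally, each $\mu[c]$ is a generic $r\times k$ matrix with $k<r$, so it is injective. □

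Separating rules exist when $k\le m$, and almost every rule is then separating. The result also covers large menus in which no patient receives every test.

**Corollary 1 (short work-ups from a large menu).** *Let the menu contain more than $n$ tests, let $2\le k\le r(n-1)/n$, and let $\mu$ be generic. Suppose that, for each set $A$ of $n$ tests, the weights of the length-$n$ requests within $A$ satisfy the separation condition. Then the first $n$ steps of the records determine the joint law of any $n$ analytes.*

*Proof.* Eqs. (2) and (3) hold within $A$, with $\mu$ replaced by its marginal on $A$. Proposition 1 therefore recovers the corresponding space $\mathcal L_A$. For any test $o$, choose an $n$-set $A'$ containing $o$ and some $a\in A$. Theorem 1(ii), applied within $A'$, gives $P(X_a=\cdot\,,B_{(o)})$. The function $P(X_A=\cdot\,,B_{(o)})$ is the unique element of $\mathcal L_A$ with this marginal. Sum over $o$. □

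**Remark 1 (estimation).** In the setting of Proposition 1, with a separating rule and known $k$, estimate $L_\ell$ by the leading $k$-dimensional singular subspace of the empirical vectors $p_c$. Estimate $\mathcal T$ by the lowest $k$ eigenvectors of the quadratic form $\sum_\ell\operatorname{dist}(f|_\ell,\hat L_\ell)^2$, and solve $f[c]=\hat p_c$ by least squares. At the true law both spectral gaps are positive and the last system has full column rank. Each step is therefore smooth. For independent records, the delta method gives asymptotic normality at the parametric rate.

## 4 The identification threshold: statements and proofs

When $k>(n-1)!$, the observations on a line no longer reveal $\mathcal L$ there. Identification can nevertheless continue up to $k=n!-1$.

**Theorem 2 (how much judgment can be removed).** *Let $n\ge3$ and $r,k\ge2$, and define $k^\star$ by Eq. (1).*

*(i) Suppose at least one of the following holds:*

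- *(a) $k\le\min\{(n-1)!,\ r(n-1)/n\}$;*
- *(b) $k<n!$ and $r\ge k\,n!$;*
- *(c) $k\le k^\star-2n$.*

*Then, for almost every model in $\mathcal M_k$, all observationally equivalent models in $\mathcal M_k$ have the same full law, and none of them lies in $\mathcal M_{k-1}$.*

*(ii) Suppose $k\ge\min\{r,n!\}$ or $k\ge k^\star+1$. Then almost every model in $\mathcal M_k$ is observationally equivalent to a model in $\mathcal M_k$ with a different law of $X$.*

*In particular, generic identification holds exactly for $k<n!$ when $r\ge n!\,(n!-1)$, and exactly for $k<r$ when $n\ge r$.*

Part (i) is global. The competing model need not be close to the true one, generic, or separating. The last sentence of the theorem follows from (b), (a), and (ii).

### 4.1 A criterion for global uniqueness

In this subsection $c$ ranges over complete requests. Let $\Phi(\mu,w)=(\langle\mu(x),w_c\rangle)_{c,\,x\in\ell(c)}$, an observed array. A *stress* is an array $\omega$ orthogonal to the image of $d\Phi$. Equivalently,

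$$\sum_c\omega_{xc}\,w_c=0\ \text{ for all }x,\qquad \sum_x\omega_{xc}\,\mu(x)=0\ \text{ for all }c.\tag{6}$$

A request $c$ is *redundant* if every linear relation among the vectors $\mu(x)$, $x\in\ell(c)$, equals $\omega_{\cdot c}$ for some stress. A point $x$ is *redundant* if every linear relation among the weights of the requests through $x$ equals $\omega_{x\cdot}$ for some stress.

**Lemma 3 (one redundancy suffices).** *Let $(\mu,w)$ be generic. Suppose either that $k\le r(n-1)/n$ and some request is redundant, or that $k<n!\le r$ and some point is redundant. If $\Phi(\mu',w')=\Phi(\mu,w)$, then every coordinate of $\mu'$ lies in $\mathcal L$.*

*Proof.* We begin with Connelly's argument [16]. The Zariski closure of the image of $\Phi$ is an irreducible variety whose dimension is the generic rank of $d\Phi$. At a generic parameter, $\Phi(\mu,w)$ is a nonsingular point of this variety and $d\Phi$ maps onto its tangent space. The image of $d\Phi$ at $(\mu',w')$ lies in the same tangent space. Every stress of $(\mu,w)$ is therefore a stress of $(\mu',w')$.

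Redundancy is a rank condition. Permutations of tests and of their values act transitively on points and on complete requests. So if one request, or one point, is generically redundant, all are.

In the first case, each coordinate of $\mu'$ satisfies every linear relation that $\mu$ satisfies on a line. It is thus flat on every line, and Proposition 1 applies.

In the second case, each coordinate of $w'$ is a linear function of $w$ on the requests through any one point. Apply Lemma 1 with the $n!\,r^{n-1}$ complete requests as ground set, $w$ in place of $\mu$, and one face for each point. If no two faces were equivalent, Eq. (5) would give dimension
$$n!\,r^{n-1}-(n!-k)r^n\le0,$$
which is impossible. So two distinct points $x,x'$ are equivalent, with $x_j\ne x'_j$ for some $j$.

Choose a transposition of the values of coordinate $j$ that fixes $x_j$ and moves $x'_j$. It shows that $x'$ is equivalent to a point differing from it in that coordinate alone. By symmetry, all such pairs are equivalent, and hence all points are. Therefore $w'_c=Hw_c$ for a single matrix $H$.

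The weights through each point span $\mathbb R^k$, so equality of $\Phi$ gives $\mu(x)=H^\top\mu'(x)$. Since $\mu$ has rank $k$, the matrix $H$ is invertible. □

### 4.2 Proof of Theorem 2(i)

Let $(\mu,w)$ be generic and let $(\mu',w')$ be observationally equivalent to it.

*Step 1 (reduction).* It suffices to show that the coordinates of $\mu'$ lie in $\mathcal L$, that is, $\mu'=G\mu$ for some matrix $G$. In all three cases $k<r$, so each $\mu[c]$ is injective. Eq. (3) then gives $G^\top w'_c=w_c$ for every request. Hence $\langle\mu'(x),w'_c\rangle=\langle\mu(x),w_c\rangle$, and the full laws agree by Eq. (2). The $w_c$ span $\mathbb R^k$, so $G$ is invertible and $\mu'$ has rank $k$. The competing model is therefore not in $\mathcal M_{k-1}$.

*Step 2 (case (a)).* The true rule is separating, so each $L_\ell$ has dimension $k$. By Eq. (3) for the competing model, $L_\ell$ is contained in the span of the $k$ coordinates of $\mu'|_\ell$, so it equals that span. The coordinates of $\mu'$ thus lie in $\mathcal T$, which equals $\mathcal L$ by Proposition 1.

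*Step 3 (case (b)).* The first set of equations in (6) has a solution space of dimension $(n!-k)r^n$. The second set has $k\,n!\,r^{n-1}$ equations. They are dependent on that space, because there
$$\sum_c\Big(\sum_x\omega_{xc}\mu(x)\Big)w_c^\top=0.$$
The space of stresses therefore has dimension greater than
$$(n!-k)r^n-k\,n!\,r^{n-1}\ \ge\ (n!-k-1)r^n .$$
Its restriction to at least one of the $r^n$ points must have dimension $n!-k$. That point is redundant, and Lemma 3 applies.

*Step 4 (case (c): dividing the orders).* By Step 2 we may assume $k>m$. Then $m<k<n(m-2)$, which forces $n\ge4$ and $t>k>6$. Put $k'=\lceil k/n\rceil$ and $N=m-k'\ge2$.

Let $K=k+2n\le k^\star$. We have $nk'\le K$ and
$$r+t+1\le \frac{r^2}{q}+2\le\frac{r^2}{r-K}.$$
The bound $K\le r\,n!/(r+n!)$ is equivalent to $Kr/(r-K)\le n!$. Hence $nk'(r+t+1)\le n!\,r$, which rearranges to

$$Nr\ge k'(t+1).\tag{7}$$

We now assign complete requests to $k$ colors. Divide the colors into $n$ groups of at most $k'$, and give group $i$ the base direction $i$. For a fixed order of the $n$ tests, the complete requests correspond to the lines whose direction is the last test.

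Give group $i$ a total of $k'$ orders ending in $i$, and let each of its colors take one of these in full. Also give it $N$ spare orders, numbered $a=0,\dots,N-1$, with order $a$ ending in test $i+1+(a\bmod(n-1))$, taken modulo $n$. Each test is used as the last test $k'+N=m$ times, so all these orders can be chosen distinct.

Each spare order splits into $r$ sheets. List a group's $Nr$ sheets in positions $ar+b$, where $0\le a<N$ and $0\le b<r$. Position $ar+b$ holds the sheet in layer $b+1$ of

- spare order $a$, if $t>r$;
- spare order $(a+b)\bmod N$, if $t\le r$.

Give the colors successive runs of $t$ positions, which Eq. (7) permits. We check that each run satisfies the hypothesis of Lemma 2 with $|D|\ge2$.

Every run meets each layer at most $d$ times. If $t>r$, two positions with the same layer and direction are at least $(n-1)r\ge t$ apart, so the sheets in a run are distinct. The run also meets two consecutive spare orders, and these have different directions. If $t\le r$, the sheets lie in different layers. Since $t>6$, the run contains three consecutive positions with the same $a$. Two of these belong to spare orders $s$ and $s+1$ for some $s$, and so have different directions.

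By Eq. (7), at least $nk'\ge k$ sheets remain unused. Thus at least $k\,r^{n-2}$ complete requests have no color.

*Step 5 (case (c): finding a redundant request).* For a set $C$ of complete requests, let $\mathcal K(C)$ be the space of maps $\delta:[r]^n\to\mathbb R^k$ such that $\langle\delta(\cdot),w_c\rangle$ is flat on $\ell(c)$ for every $c\in C$. Its defining equations are

$$\sum_{x\in\ell(c)}h(x)\langle\delta(x),w_c\rangle=0\quad\text{whenever}\quad\sum_{x\in\ell(c)}h(x)\mu(x)=0.\tag{8}$$

Let $C_0$ be the set of colored requests. Specialize $w_c$ to the $u$-th unit vector when $c$ has color $u$. The equations then separate by color, and Lemma 2 leaves at most $k\,r^{n-3}$ dimensions for each. Specialization cannot reduce the dimension of a kernel, so at generic weights
$$\dim\mathcal K(C_0)\le k^2r^{n-3}<k\,r^{n-2}.$$

Add the uncolored requests one at a time. There are more of them than there are dimensions, so some request $c$ leaves the dimension unchanged. Each of its equations (8) is then a linear combination of those of the other requests. Comparing coefficients of $\delta(x)$ gives a stress with $\omega_{\cdot c}=h$. So $c$ is redundant, and Lemma 3 applies. □

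### 4.3 Proof of Theorem 2(ii)

Hold the weights of length one fixed. Let $\Psi$ send $\mu$ and the remaining weights to the $n$ matrices $\mu[(o)]$ and the vectors $\mu[c]w_c$ for requests of length at least two. Near a strictly positive model, all points of a fiber of $\Psi$ are valid models, and they are observationally equivalent.

*Step 1 (infinitesimal changes).* A perturbation $\delta$ of $\mu$ extends to a vector in $\ker d\Psi$ exactly when

- $\delta[(o)]=0$ for every test $o$; and
- $\delta[c]w_c$ lies in the column space of $\mu[c]$ for every longer request $c$.

We show that a non-zero such $\delta$ exists at generic parameters.

If $k\ge r$, the second condition is vacuous. Take $\delta(x)=\prod_j\phi(x_j)\,\mathbf 1$ with $\phi\ne0$ and $\sum_v\phi(v)=0$.

Now let $k<r$ and $q=r-k$. There are $kr^n$ unknowns, and the first condition imposes at most $nrk$ equations. Requests of length $j$ fall into $j\binom nj r^{j-1}$ groups of $(j-1)!$ that differ only in the order of the earlier tests. Within a group, $\mu[c]$ and $\delta[c]$ are the same, and the second condition is linear in $w_c$. Each group therefore imposes at most $q\min\{k,(j-1)!\}$ equations. Summing over $j$, the total number of equations is at most

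$$nrk+q\min\Big\{kn(r+1)^{n-1},\ \frac{n!\,r^n}{r-1}\Big\}.\tag{9}$$

Suppose $k\ge r(n-1)/n+1$. Then $nq\le r-n$ and $r\ge2n$. The arithmetic–geometric mean inequality gives $(r-n)(r+1)^n\le r^{n+1}$. So (9) is at most $nrk+kr^{n+1}/(r+1)$, which is less than $kr^n$ because $n(r+1)<r^{n-1}$.

Otherwise $k\ge n!$ or $k\ge r\,n!/(r+n!)+1$. We claim that $q\,n!\le k(r-2)$. This is immediate if $k\ge n!$. If $k<n!$, the second inequality gives $q\,n!\le kr-r-n!<k(r-2)$. So (9) is at most $kr^n+k\big(nr-r^n/(r-1)\big)$, which is less than $kr^n$ because $r,n\ge3$.

*Step 2 (the law of $X$ changes).* That law is $\nu=\langle\mu,\mathbf 1\rangle$. For an invertible diagonal matrix $\Delta$, replacing $(\mu,w)$ by $(\Delta\mu,\Delta^{-1}w)$ preserves the rank of $d\Psi$ and replaces $\delta$ by $\Delta\delta$. Since $\delta\ne0$, we can choose $\Delta$ so that $\langle\Delta\delta,\mathbf 1\rangle$ is not identically zero.

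The maximal rank of $d(\Psi,\nu)$ therefore exceeds that of $d\Psi$. Both maxima are attained at generic parameters. By the constant rank theorem, $\nu$ is not locally constant on the fiber of $\Psi$ through such a parameter. □

### 4.4 Consequences for decomposition and cross-site comparison

**Corollary 2 (value and ordering can be separated).** *Suppose the identification conclusion of Theorem 1(ii) or Theorem 2(i) holds for the full law in each stratum of $(E,Y)$. Among patients with at least one test, the following are identified:*

- *(a) $I(Y;X_j\mid S_j)$, and every term of any partial information decomposition of $I(Y;X_j,S_j)$;*
- *(b) the case mix $p(x\mid e)$ and the outcome kernel $p(y\mid x,e)$, and hence whether $Y\perp\!\!\!\perp E\mid X$.*

*Proof.* The law of $(E,Y)$ is observed, so the law of $(E,Y,X,O)$ is identified. Each listed quantity is a functional of it. □

## 5 A worked example

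Take three binary tests, with $X$ uniform on $\{0,1\}^3$. Let $H$ be the set of points with at least two abnormal results, so that $P(X\in H)=1/2$. The clinician is suspicious exactly when $X\in H$, which the analyst does not know.

*Step 1 (the rule).* A suspicious clinician chooses each cyclic order (123, 231, 312) with probability $2/9$ and each other order with probability $1/9$, and completes the work-up. An unsuspicious clinician exchanges these probabilities, stops after one test with probability $3/4$, and otherwise completes it. Each line carries the weights $(2/9,1/36)$ and $(1/9,1/18)$, so the rule is separating.

Table 2: Probability of each complete record.

| Results | Each cyclic order | Each other order |
|---|---|---|
| Each $x\in H$ | $1/36$ | $1/72$ |
| Each $x\notin H$ | $1/288$ | $1/144$ |

Each one-test record has probability $1/32$ if abnormal and $3/32$ if normal.

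*Step 2 (standard analyses).* Complete cases put the prevalence of $H$ at $0.80$. The observed continuation rates are $13/16$ after an abnormal first result and $7/16$ after a normal one. Weighting by their inverses gives $6/13+2/7\approx0.75$.

*Step 3 (detection).* Consider patients with $X_1=1$ and $X_2=0$ who receive test 3 last. It is abnormal with probability $8/9$ under order 123 and $2/3$ under order 213. Theorem 1(i) rules out $k=1$.

*Step 4 (recovery).* On a line inside $H$ or inside its complement, Table 2 shows that $L_\ell$ consists of constants. On the other lines $L_\ell=\mathbb R^2$. Hence $\mathcal T=\{\alpha\mathbf 1_H+\beta\mathbf 1_{H^c}\}$. Each first test has $p_{(o)}=(1/6,1/6)$, so $3\alpha+\beta=\alpha+3\beta=1/6$ and $\alpha=\beta=1/24$. Eq. (4) returns $P(X=x)=1/8$, the true law.

*Step 5 (discarding the order).* Consider another model in $\mathcal M_2$, in which the order is uniformly random and $U$ indicates completion. Keep the law of $X$ among completers. Among the others, put mass $5/8$ on $(0,0,0)$ and $1/8$ on each point with exactly two abnormal results. The unordered records have the same law as before, but the prevalence of $H$ is $41/64$.

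This example uses an exceptional law to keep the arithmetic short. By Theorem 2, generic identification with $k=2$ requires $r\ge3$.

## 6 Discussion

### 6.1 Relationship to the impossibility result

Theorem 1(i) of [1] concerns one test and unrestricted ordering intent, so it is consistent with our results. With several tests and finite judgment, the same set of results can be reached by different routes. The analyte levels do not depend on the route, while the clinician's decision probabilities do. This difference supplies the identifying variation. A table of values and sentinel codes discards it, as Step 5 of the example shows.

The judgment can also be measured. The dimension of any $L_\ell$ is a lower bound on its number of values, whatever the physiology. Under Theorem 2(i), the smallest $k$ that fits the records is the true one. The data cannot exclude every larger $k$, so a bound on $k$, or separation, remains an assumption.

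### 6.2 Limits and open cases

The results require stable analytes, a recorded sequence of decisions, and variation in that sequence. They do not cover patients who receive no test. Corollary 2 concerns the analytes $X$, and physiology outside $X$ remains subject to the cross-site ambiguity in [1]. The number of record types grows as $n!\,r^n$, so practical use will rely on small $n$, as in Corollary 1.

The exceptional set contains a familiar model. If the tests are independent given $U$ and the rule is separating, then $\mathcal T$ is a tensor product, typically of dimension $k^n$ when $k\le r$, and the injectivity condition fails. Our method thus uses the residual dependence between tests that latent-class methods [12, 13] assume away.

Finally, outside cases (a) and (b), Theorem 2 does not decide the values $k^\star-2n<k<\min\{k^\star+1,r,n!\}$.
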